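# OPTIMAL LEBESGUE CONSTANTS OF POLYNOMIAL FILTERS OVER HIGH-DIMENSIONAL SPHERES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural network constructions on the sphere $\mathcal S^{d-1}$ often begin by passing the target through a filter, a linear map that preserves polynomials of degree $N$ and returns polynomials of degree $D$. We ask how small the uniform norm of such a map can be when $d$ is large. We determine this minimum up to absolute constants, simultaneously for all $d\ge5$ and all $N\le D$. For the customary filters, whose output has degree below $2N$, it equals $e^{\mathcal O(N)}(d/N)^{N/2}$ when $N\le d$ and is of order $3^{d/2}$ when $N\ge d^2$. It stays bounded as $d\to\infty$ exactly when $dN/D$ does, and it then equals $\cosh\big(\frac N2\log(1+\frac{2d}D)\big)+o(1)$. We also locate the smoothness at which filtering attains the error $N^{-r}$ on the Sobolev ball of $W^r_\infty(\mathcal S^{d-1})$ with a dimension-free constant. For $N=o(d)$, the threshold is $r=N$. Below it, every filter violates an estimate that has been used in the high-dimensional analysis of deep ReLU networks.

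## 1 INTRODUCTION

Suh et al. (2023) study the approximation of $f\in W^r_\infty(\mathcal S^{d-1})$ by deep ReLU networks as $d\to\infty$. Following Fang et al. (2020), they replace $f$ by the polynomial

$$L_N^\eta f=\sum_{k\ge0}\eta(k/N)\,\mathbf{Proj}_k(f),\tag{1}$$

discretize it, and emulate the result with a network. The *filter* $\eta$ is any smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. They track the dimension through the last two steps. For the first step they use

$$\|f-L_N^\eta f\|_\infty\le C_\eta N^{-r}\|f\|_{W^r_\infty},\tag{2}$$

with $C_\eta$ treated as independent of $d$ (their Lemma D.1.2).

The filter is left free, so it is natural to ask: **how well does the best filter behave in high dimension, and what is gained by widening its transition band?** The basic quantity is the operator norm in $C(\mathcal S^{d-1})$, called the Lebesgue constant. Some growth in $d$ is easy to see, since $L_1^\eta$ is the orthogonal projection onto affine functions and has norm of order $\sqrt d$. For larger $N$ the filter has many free values, and a lower bound must exclude every cancellation among them.

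| Output degree $D$ | Regime | Smallest Lebesgue constant |
|---|---|---|
| any $D\ge N$ | all $d\ge5$ | Theorem 3.1, up to absolute constants |
| $2N-1$ | $N\le d$ | $e^{\mathcal O(N)}(d/N)^{N/2}$ |
| $2N-1$ | $N\ge d^2$ | $\asymp 3^{d/2}$ |
| $\Omega(dN)$ | $d\to\infty$ | $\cosh\big(\frac N2\log(1+\frac{2d}D)\big)+o(1)$ |

Table 1: Each entry is both an upper bound and a lower bound for the best linear map that preserves degree $N$ and has output degree $D$.

### 1.1 PAPER ROAD MAP AND CONTRIBUTIONS

Theorem 3.1 expresses the smallest Lebesgue constant through the dimensions of four spaces of spherical harmonics. Its main ingredient is an explicit bounded function whose spectrum avoids $(N,D]$ and whose low-frequency part is as large as possible. All filters act identically on this function.

Corollary 3.2 gives the growth in $d$ for the operators (1). It also shows that a bounded norm requires an output degree of order $dN$. Theorem 3.3 gives the exact limit throughout that bounded regime.

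Theorem 4.1 concerns the best constant in (2). It reveals an interaction between the smoothness $r$ and the degree $N$. When $N=o(d)$, the constant diverges for $r\le(1-\varepsilon)N$ and tends to zero for $r\ge(1+\varepsilon)N$. Subsection 4.2 draws the consequence for ReLU networks.

### 1.2 RELATED WORKS

***Filters in fixed dimension.*** For fixed $d$ and smooth $\eta$, the norms of $L_N^\eta$ are bounded in $N$; see Mhaskar (2006) and Dai & Xu (2013). Wang & Sloan (2017) determine how smooth the filter needs to be. Fang et al. (2020, Lemma 1) describe the constant in (2) as depending only on $\eta$, which does no harm in their setting of fixed $d$.

***Minimal projections.*** For $D=N$ our quantity is a projection constant. Defant et al. (2024) give an integral formula for it and find its asymptotics as $N\to\infty$ with $d$ fixed. Defant et al. (2026) treat homogeneous polynomials of fixed degree as $d\to\infty$. In these problems symmetry singles out one operator, so there is no filter to optimize.

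***Generalized projections.*** For $D>N$ on the circle, Deregowska et al. (2018) study when the de la Vallée Poussin means have minimal norm. Wu (2026) studies the smallest excess of the norm over one on spheres, and its sharp order in the two bandwidths.

***Kernels with explicit dependence on $d$.*** The closest result we know is due to Mhaskar (2023, Theorem 7.2). He enlarges the degree by a factor of order $d$ and bounds the Lebesgue constants of the resulting kernels by $\mathcal O(d^{1/6})$.

***Comparisons.*** To our knowledge, matching bounds uniform in $(d,N,D)$ were not available. Several of our tools are classical: averaging over rotations, multiplying two reproducing kernels in the manner of de la Vallée Poussin, functions of the second kind, and energy estimates of Sonin and Liouville–Green type (Szegő, 1975). The first step of Appendix C is a quantitative instance of the localization of weighted polynomials (Mhaskar & Saff, 1987). The new ingredients are the test function of Proposition A.4 and the estimates that make the two bounds meet.

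## 2 PRELIMINARY DEFINITIONS

Throughout, $d\ge5$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

### 2.1 DEFINITION OF POLYNOMIAL AND SOBOLEV SPACES

We give $\mathcal S^{d-1}$ its uniform probability measure. Let $\mathcal H_k^d$ be the space of spherical harmonics of degree $k$, let $\mathbf{Proj}_k$ be the orthogonal projection onto it, and let $\Pi_n=\bigoplus_{k\le n}\mathcal H_k^d$. With $\lambda=(d-2)/2$, we have

$$h_k:=\dim\mathcal H_k^d=\frac{k+\lambda}{\lambda}\binom{k+2\lambda-1}{k}.\tag{3}$$

Let $\Delta$ be the Laplace–Beltrami operator. Then $I-\Delta$ acts on $\mathcal H^d_k$ as multiplication by $\ell_k=1+k(k+d-2)$. The Sobolev norm is $\|f\|_{W^r_\infty}=\|(I-\Delta)^{r/2}f\|_\infty$.

### 2.2 DEFINITION OF THE OPTIMAL LEBESGUE CONSTANT

For integers $0\le N\le D$, set

$$\Lambda_d(N,D)=\inf\big\{\|V\|_{\infty\to\infty}:\ V:C(\mathcal S^{d-1})\to\Pi_D\text{ is linear and }V|_{\Pi_N}=\mathrm{id}\big\}.$$

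Let $d\mu=w(t)\,dt$, with $w(t)=c_\lambda(1-t^2)^{\lambda-1/2}$, be the law of one coordinate of a uniform point on the sphere. Let $\mathcal P_n$ denote the univariate polynomials of degree at most $n$.

Averaging $V$ over the orthogonal group preserves the constraints and does not increase the norm. The average acts on each $\mathcal H_k^d$ as a scalar, its *multiplier*, and so has a kernel $K(\langle\mathbf x,\mathbf y\rangle)$. Hence

$$\Lambda_d(N,D)=\min\Big\{\|K\|_{L_1(\mu)}:\ K\in\mathcal P_D,\ \int Kp\,d\mu=p(1)\ \text{ for all }p\in\mathcal P_N\Big\}.\tag{4}$$

A filter can take arbitrary values at the points $k/N$ with $N<k<2N$. Therefore

$$\inf_\eta\|L_N^\eta\|_{\infty\to\infty}=\Lambda_d(N,2N-1).$$

In every infimum over filters, $\eta$ may depend on all the parameters.

## 3 OPTIMAL LEBESGUE CONSTANT

**Theorem 3.1** *Let $d\ge5$ and $0\le N\le D$. Put $b=\lfloor(D-N)/2\rfloor$ and $a=b+N$. Then*

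$$\Lambda_d(N,D)\asymp\left(\frac{h_a\,h_{a+1}}{h_b\,h_{b+1}}\right)^{1/4},\tag{5}$$

*with constants independent of $d$, $N$ and $D$.*

Appendix A lays out the proof, and Appendix B supplies the details. We describe the idea here.

For the upper bound, we multiply the reproducing kernels of $\Pi_a$ and $\Pi_b$. The Cauchy–Schwarz inequality gives the bound $(\dim\Pi_a/\dim\Pi_b)^{1/2}$. This is not sharp when $b\ll a$, because the two kernels then concentrate at different latitudes. A weighted form of the inequality recovers the missing factor.

For the lower bound, let $P_k$ be the orthonormal polynomials of $\mu$, and let $\tilde Q_k$ be their functions of the second kind on $(-1,1)$. For $n>m$, the difference $P_n\tilde Q_m-P_m\tilde Q_n$ is a polynomial of degree about $n-m$ that is large at $1$. The sum $P_n\tilde Q_m+P_m\tilde Q_n$ is orthogonal to all polynomials of degree up to about $n+m$. Thus the single product $P_m\tilde Q_n$ has a spectral gap and a large low-frequency part. The product itself has a peak where $P_m$ stops oscillating. We remove the peak by applying a first-order differential operator to $P_m$, which preserves the algebra above.

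### 3.1 GROWTH IN TERMS OF $d$

**Corollary 3.2** *Let $N\ge1$.*

(I) *If $N\le d$, then $c^N(d/N)^{N/2}\le\Lambda_d(N,2N-1)\le C^N(d/N)^{N/2}$.*

(II) *For every $N$, we have $c\,e^{-d^2/N}3^{d/2}\le\Lambda_d(N,2N-1)\le C\,3^{d/2}$.*

(III) *We have $\Lambda_d(N,D)\ge c\sqrt{dN/D}$ for $D\ge N$, and $\Lambda_d(N,D)\le Ce^{2dN/D}$ for $D\ge2N$. Thus, along a sequence with $d\to\infty$, $\Lambda_d(N,D)$ is bounded if and only if $dN/D$ is bounded.*

In the bounded regime the unspecified constants can be removed.

**Theorem 3.3** *Fix $A>0$. As $d\to\infty$, uniformly over $1\le N\le D$ with $dN/D\le A$,*

$$\Lambda_d(N,D)=\cosh\left(\frac N2\log\Big(1+\frac{2d}{D}\Big)\right)+o(1).$$

The proof is in Appendix C. For example, if $N,d\to\infty$ and $D=dN$, the optimal norm tends to $\cosh 1$.

### 3.2 COMPARISON WITH MHASKAR (2023)

Mhaskar's bound $\mathcal O(d^{1/6})$ uses kernels of degree of order $dN$ and assumes that $N$ is at least of order $d$. By Corollary 3.2 (III), this degree budget allows a norm of $\mathcal O(1)$ for every $N$, and no budget of smaller order does. His kernels also satisfy localization and quadrature estimates, which we do not address.

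**Remark 3.4** *Nonlinear maps are no more stable. If $\Phi:C(\mathcal S^{d-1})\to\Pi_D$ is $L$-Lipschitz and fixes $\Pi_N$ pointwise, then $L\ge\Lambda_d(N,D)$. This follows from the linearization argument of Lindenstrauss (1964), recalled in Appendix B.7.*

## 4 APPROXIMATION ERROR

The smallest constant that any filter achieves in (2) is

$$J_d(N,r)=\inf_\eta\ \sup_{\|f\|_{W^r_\infty}\le1}N^r\,\|f-L_N^\eta f\|_\infty .$$

### 4.1 BOUNDS ON THE BEST CONSTANT

**Theorem 4.1** *There is an absolute constant $C_0$ for which the following statements hold.*

(I) *For $1\le N\le d$ and $r>0$,*
$$J_d(N,r)\le C^N\big(\log(4ed/N)\big)^{r/2}(d/N)^{(N-r)/2}.$$
*If moreover $d\ge C_0N$ and $r\le N$, then*
$$J_d(N,r)\ge c^N(d/N)^{(N-r)/2}.$$

(II) *For fixed $r>0$, we have $J_d(d^2,r)=3^{d/2+\mathcal O(\log d)}$ as $d\to\infty$.*

*In each lower bound, a single function $f$ works for all filters.*

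The proof is in Appendix D. For $N=o(d)$ and fixed $\varepsilon>0$, part (I) gives

$$J_d(N,r)\to\infty\ \text{ if }r\le(1-\varepsilon)N,\qquad J_d(N,r)\to0\ \text{ if }r\ge(1+\varepsilon)N.$$

### 4.2 CONSEQUENCE FOR DEEP ReLU NETWORKS

Corollary 3.3 of Suh et al. (2023) is proved with $N=\lceil d^\alpha\rceil$, where $0<\alpha<1$. Its first scenario has $r$ close to $3d/4$. This is above the threshold, so (2) holds there with a dimension-free constant for a suitable filter. Its second scenario has $r=\mathcal O(1)$. For that case, Theorem 4.1 (I) and the triangle inequality give the following.

**Corollary 4.2** *Fix $r>0$ and $0<\alpha<1$, and let $N=\lceil d^\alpha\rceil$. There are functions $f_d$ with $\|f_d\|_{W^r_\infty}\le1$ such that, for every filter $\eta$ and every $\tilde f$ with $\|\tilde f-L_N^\eta f_d\|_\infty\le1$,*

$$\|f_d-\tilde f\|_\infty\ge d^{\,(1-\alpha-o(1))\,d^\alpha/2}.$$

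The zero function has error at most one. So in this scenario, a network that accurately emulates $L_N^\eta f_d$ does far worse than the zero network. This rules out the construction. It does not rule out other networks of the same size.

## 5 AN OPEN QUESTION

By duality, Theorem 3.1 also holds for operator norms on $L_1$, while the optimal norm on $L_2$ is one. Our near-optimal operator has multipliers in $[0,1]$, so interpolation bounds its $L_p$ norm by $C\Lambda_d(N,D)^{|1-2/p|}$. We do not know the true order for $1<p<\infty$ with $p\ne2$. The norm is then no longer given by an integral in one variable, and test functions that are not zonal may matter.

# A ROADMAP FOR PROOF OF THEOREM 3.1

Let $P_k$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. Then $P_k(1)=\sqrt{h_k}$. The kernel $K_k=\sum_{j\le k}\sqrt{h_j}P_j$ satisfies $\int K_kp\,d\mu=p(1)$ for $p\in\mathcal P_k$, and

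$$K_k(1)=\dim\Pi_k=\frac{2k+2\lambda+1}{2\lambda+1}\binom{k+2\lambda}{k}.$$

Put

$$\nu_k=k+\lambda,\qquad\sigma_k=\sqrt{k(k+2\lambda)+\lambda},\qquad H_k=\sqrt{h_kh_{k+1}}.$$

These formulas and (3) give

$$\sigma_k^2\asymp(k+1)\nu_k,\qquad\frac{h_{k+1}}{h_k}\asymp\frac{\nu_k}{k+1},\qquad K_k(1)\asymp\frac{h_k\nu_k}{\lambda}.\tag{6}$$

Consequently,

$$H_k\asymp\frac{\lambda K_k(1)}{\sigma_k}\asymp\frac{h_{k+1}\sigma_{k+1}}{\nu_{k+1}}.\tag{7}$$

The claim (5) reads $\Lambda_d(N,D)\asymp\sqrt{H_a/H_b}$.

## A.1 UNIFORM ESTIMATES FOR THE DIFFERENTIAL EQUATION

The functions $u_k(\theta)=\sqrt{c_\lambda}\sin^\lambda\theta\,P_k(\cos\theta)$ are orthonormal in $L_2(0,\pi)$. By Lemma E.1 they solve

$$y''+q_ky=0,\qquad q_k=\nu_k^2-\frac{\lambda(\lambda-1)}{\sin^2\theta}=\sigma_k^2-X,\qquad X=\lambda(\lambda-1)\cot^2\theta.\tag{8}$$

Recall that $\lambda\ge3/2$. On $(0,\pi/2]$ the function $X$ is convex and decreases from $\infty$ to $0$, with $X'(\pi/2)=0$. Let $\tau_k$ be the zero of $q_k$ in this interval.

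On $(\tau_k,\pi/2]$, the function $\delta_k=q_k'/(2q_k^{3/2})$ decreases from $\infty$ to $0$. Define $\xi_k$ by $\delta_k(\xi_k)=1$, and put $\kappa_k=\sqrt{q_k(\xi_k)}\le\sigma_k$. By convexity,

$$|X'|\ge2\kappa_k^3\ \text{ on }(0,\xi_k],\qquad|X'|\le2\kappa_k^3\ \text{ on }[\xi_k,\pi/2].\tag{9}$$

We measure a real solution of (8) by

$$F_k(y)=y'(\pi/2)^2/\sigma_k+\sigma_k\,y(\pi/2)^2 .$$

**Lemma A.1** *Let $y$ solve (8), and write $F=F_k(y)$.*

(i) *The energy $y'^2+q_ky^2$ is nondecreasing on $(0,\pi/2]$, and so is at most $\sigma_kF$.*

(ii) *On $[\xi_k,\pi/2]$, we have $q_k^{-1/2}y'^2+q_k^{1/2}y^2\le4F$.*

(iii) *On $[\tau_k,\xi_k]$, we have $|y'|\le2\sqrt{\kappa_kF}$ and $|y|\le3\sqrt{F/\kappa_k}$.*

**Lemma A.2** *We have $F_k(u_k)\asymp\nu_k$. On $(0,\tau_k]$, both $u_k$ and $u_k'$ are positive and increasing, and $u_k'\ge\sqrt{-q_k}\,u_k$. On $(0,\pi)$, we have $u_k'^2\le\sigma_kF_k(u_k)$ and $u_k^2\le C\lambda^{5/6}$.*

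The next estimate is the reason that no power of $d$ is lost. It allows $y$ to be singular at $0$.

**Lemma A.3** *Let $m\le n$, and let $y$ solve (8) with $k=n$. Then, on $(0,\pi/2]$,*

$$|u_m'\,y|\le C\sqrt{\frac{\sigma_m}{\sigma_n}\,F_m(u_m)\,F_n(y)}.$$

## A.2 THE TEST FUNCTION AND THE KERNEL

**Proposition A.4** *Let $0\le b\le a$. There are $g\in C[-1,1]$ and $p\in\mathcal P_{a-b}$ such that*

$$\|g\|_\infty=1,\qquad g-p\perp\mathcal P_{a+b+1}\ \text{ in }L_2(\mu),\qquad|p(1)|\ge c\sqrt{H_a/H_b}.$$

**Proposition A.5** *Let $0\le b\le a$ and $K=K_aK_b/K_b(1)$. Then $\int Kp\,d\mu=p(1)$ for all $p\in\mathcal P_{a-b}$. The multipliers of $K$ lie in $[0,1]$, and $\|K\|_{L_1(\mu)}\le C\sqrt{H_a/H_b}$.*

*Proof of Theorem 3.1.* We have $a-b=N$ and $a+b\le D\le a+b+1$. The kernel of Proposition A.5 is therefore admissible in (4), which gives the upper bound. Conversely, let $K$ be any admissible kernel, and take $g,p$ from Proposition A.4. Then

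$$|p(1)|=\Big|\int Kp\,d\mu\Big|=\Big|\int Kg\,d\mu\Big|\le\|K\|_{L_1(\mu)}.\qquad\square$$

# B PROOFS OF STATEMENTS IN APPENDIX A, COROLLARY 3.2 AND REMARK 3.4

## B.1 PROOF OF LEMMA A.1

We drop the index $k$. The energy has derivative $q'y^2\ge0$, which proves (i).

For (ii), put $G_0=q^{-1/2}y'^2+q^{1/2}y^2$ and $G=G_0+\delta yy'$. Differentiation gives $G_0'=-\delta\,(yy')'$, so $G'=\delta'yy'$. Since $|yy'|\le G_0/2$, on $[\xi,\pi/2]$ we have

$$G\ge(1-\delta/2)G_0,\qquad|G'|\le\frac{|\delta'|}{2-\delta}\,G.$$

Integrate from $\pi/2$, where $G=F$ and $\delta=0$. Because $\delta$ is monotone and at most one, this gives $G\le2F/(2-\delta)\le2F$. Hence $G_0\le4F$.

For (iii), parts (i) and (ii) give $y'^2\le\kappa G_0(\xi)\le4\kappa F$ on $[\tau,\xi]$, and $|y(\xi)|\le2\sqrt{F/\kappa}$. By (9), $\kappa^2=q(\xi)\ge2\kappa^3(\xi-\tau)$. So the interval has length at most $1/(2\kappa)$, and the bound on $|y|$ follows. $\square$

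## B.2 PROOF OF LEMMA A.2

We use Lemma E.1 (c), the estimate $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge\frac12$, and (6). They give $u_k(\pi/2)^2\asymp\nu_k/\sigma_k$ for even $k$, and $u_k'(\pi/2)^2\asymp\nu_k\sigma_k$ for odd $k$. The other term of $F_k(u_k)$ vanishes by parity. Thus $F_k(u_k)\asymp\nu_k$.

Near $0$, both $u_k$ and $u_k'$ are positive. Since $u_k''=-q_ku_k$, they remain positive and increase up to $\tau_k$. The energy tends to $0$ at $0$, because $\lambda>1$. It is therefore nonnegative, which gives $u_k'\ge\sqrt{-q_k}\,u_k$.

This monotonicity, Lemma A.1 and symmetry about $\pi/2$ give

$$u_k'^2\le\sigma_kF_k(u_k),\qquad u_k^2\le9F_k(u_k)/\kappa_k\qquad\text{on }(0,\pi).$$

It remains to bound $\kappa_k$ from below. We have $|X'|\ge2\lambda(\lambda-1)\cot^3\theta\ge2X^{3/2}/\lambda$. At $\xi_k$ this reads $\lambda\kappa_k^3\ge(\sigma_k^2-\kappa_k^2)^{3/2}$, so $\kappa_k\ge c\lambda^{-1/3}\sigma_k$. Finally, $\nu_k^2/\sigma_k^2=1+\lambda(\lambda-1)/\sigma_k^2\le\lambda$. Hence $u_k^2\le C\lambda^{5/6}$. $\square$

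## B.3 PROOF OF LEMMA A.3

Put $u=u_m/\sqrt{F_m(u_m)}$ and assume $F_n(y)=1$. Write $\tau,\xi,\kappa$ for $\tau_n,\xi_n,\kappa_n$, and let $U(\theta)=\sup_{(0,\theta]}|u'|$.

The difference $q_n-q_m$ is a nonnegative constant. Hence $\tau\le\tau_m$ and $\xi\le\xi_m$, and then $\kappa_m\le\kappa$ because $|X'|$ decreases. Lemmas A.1 and A.2 give $u'^2\le4\kappa_m$ on $(0,\xi_m]$ and $u'^2\le4\sqrt{q_m}$ on $[\xi_m,\pi/2]$. Therefore

$$U\le2q_n^{1/4}\ \text{ and }\ |y|\le2q_n^{-1/4}\ \text{ on }[\xi,\pi/2],\qquad U\le\sqrt{\sigma_m}\ \text{ on }(0,\pi/2].\tag{10}$$

**Step 1: The interval $(0,\tau]$.** Let $z$ solve the same equation as $y$, with $z(\tau)=3/\sqrt\kappa$ and $z'(\tau)=-2\sqrt\kappa$. Since $q_n\le0$ on $(0,\tau]$, a solution with nonnegative value and nonpositive derivative at $\tau$ keeps these signs on the whole interval. By Lemma A.1 (iii), this applies to $z$ and to $z\pm y$. Thus $|y|\le z$ and $z'\le0$.

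The function $W=u'z-uz'$ satisfies $W'=(q_n-q_m)uz\ge0$. So on $(0,\tau]$,

$$|u'y|\le W\le W(\tau)=3u'(\tau)/\sqrt\kappa+2\sqrt\kappa\,u(\tau).$$

The ratio $\varrho=u/u'$ satisfies $\varrho(0+)=0$ and $\varrho'=1+q_m\varrho^2\le1$. If $\tau>1/(2\kappa)$, then (9) gives $-q_m\ge-q_n\ge\kappa^2$ at the point $\tau-1/(2\kappa)$, so $\varrho\le1/\kappa$ there by Lemma A.2. If $\tau\le1/(2\kappa)$, we simply have $\varrho(\tau)\le\tau$. In both cases $\varrho(\tau)\le3/(2\kappa)$, and hence $W(\tau)\le6u'(\tau)/\sqrt\kappa$.

On $[\tau,\pi/2]$ we have $|y|\le3/\sqrt\kappa$. It follows that, for every $\theta_1\in[\xi,\pi/2]$,

$$|u'y|\le6U(\theta_1)/\sqrt\kappa\qquad\text{on }(0,\theta_1].\tag{11}$$

**Step 2: Two immediate cases.** Taking $\theta_1=\xi$ in (11) and using (10) gives $|u'y|\le12$ on $(0,\pi/2]$. This proves the lemma when $\sigma_m^2\ge\sigma_n^2/8$. Taking $\theta_1=\pi/2$ proves it when $\kappa^2\ge\sigma_n^2/2$.

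**Step 3: The remaining case.** Assume $\sigma_m^2<\sigma_n^2/8$ and $\kappa^2<\sigma_n^2/2$. Define $\theta_1<\theta_2<\pi/2$ by $X(\theta_1)=\sigma_n^2/2$ and $X(\theta_2)=\sigma_n^2/4$. Then $\theta_1>\xi$, so (9) gives $\theta_2-\theta_1\ge\sigma_n^2/(8\kappa^3)$.

On $(0,\theta_2]$ we have $-q_m\ge\sigma_n^2/8$. Hence $U(\theta_1)=u'(\theta_1)$, and $u(\theta)\ge U(\theta_1)(\theta-\theta_1)$ on $[\theta_1,\theta_2]$. Integrating $u''=-q_mu$ over this interval yields

$$\sqrt{\sigma_m}\ge u'(\theta_2)\ge\frac{\sigma_n^2}{16}(\theta_2-\theta_1)^2\,U(\theta_1)\ge2^{-10}(\sigma_n/\kappa)^6\,U(\theta_1).$$

Since $\kappa\le\sigma_n$, (11) now proves the lemma on $(0,\theta_1]$. On $[\theta_1,\pi/2]$ we have $q_n\ge\sigma_n^2/2$, and (10) proves it there. $\square$

## B.4 PROOF OF PROPOSITION A.4

Put $n=a+1$ and $m=b+1$.

**Step 1: Cauchy transforms.** For $k\ge1$ and $z\notin[-1,1]$, define

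$$Q_k(z)=\int\frac{P_k(s)}{z-s}\,d\mu(s),$$
$$P_k^*=\lambda zP_k-(1-z^2)P_k',\qquad Q_k^*=(1-\lambda)zQ_k-(1-z^2)Q_k'.$$

Let $\gamma_k$ be the leading coefficient of $P_k$. By orthogonality, as $z\to\infty$,

$$Q_k\sim\gamma_k^{-1}z^{-k-1},\qquad P_k^*\sim\nu_k\gamma_kz^{k+1},\qquad Q_k^*\sim-\nu_k\gamma_k^{-1}z^{-k}.\tag{12}$$

Integration by parts gives $Q_k'(z)=\int(P_kw)'(s)(z-s)^{-1}ds$. The integrals of $P_kw$, $(P_kw)'$ and $s(P_kw)'$ all vanish. So the factors $z$ and $1-z^2$ in $Q_k^*$ may be moved inside the integrals as $s$ and $1-s^2$. Using $(1-s^2)w'=-(2\lambda-1)sw$, we obtain

$$Q_k^*(z)=\int\frac{P_k^*(s)}{z-s}\,d\mu(s).\tag{13}$$

Extended by zero, $w$ is Lipschitz on $\mathbb R$. By the Plemelj formulas, $Q_k$ and $Q_k^*$ therefore extend continuously to the closed upper half-plane. Their boundary values are

$$\tilde Q_k-i\pi P_kw\qquad\text{and}\qquad\tilde Q_k^*-i\pi P_k^*w,$$

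with $\tilde Q_k$ and $\tilde Q_k^*$ real. Dominated convergence gives $(z-1)Q_k'(z)\to0$ as $z\downarrow1$. Hence

$$P_k^*(1)=\lambda P_k(1),\qquad Q_k^*(1)=(1-\lambda)Q_k(1).\tag{14}$$

**Step 2: The spectral gap.** By (13), the function

$$p(z):=P_n(z)Q_m^*(z)-P_m^*(z)Q_n(z)=\int\frac{P_n(z)P_m^*(s)-P_m^*(z)P_n(s)}{z-s}\,d\mu(s)$$

is a polynomial. By (12), its degree is at most $n-m=a-b$.

Let $K\in\mathcal P_{n+m-1}$ be real. Then $KQ_nQ_m^*=\mathcal O(z^{-2})$ at infinity, so its boundary values from above integrate to zero over $\mathbb R$. Taking imaginary parts gives

$$\int K\,\big(P_n\tilde Q_m^*+P_m^*\tilde Q_n\big)\,d\mu=0.$$

On the real line, $p=P_n\tilde Q_m^*-P_m^*\tilde Q_n$. Thus the continuous function

$$g:=-2P_m^*\tilde Q_n$$

satisfies $g-p\perp\mathcal P_{n+m-1}=\mathcal P_{a+b+1}$.

**Step 3: The value $p(1)$.** With equal indices, Step 2 shows that $P_k^*Q_k-P_kQ_k^*$ is constant. Evaluating it at infinity by (12) gives

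$$P_k^*Q_k-P_kQ_k^*=2\nu_k.\tag{15}$$

At $z=1$, (14) then gives $Q_k(1)=2\nu_k/\big((2\lambda-1)\sqrt{h_k}\big)$. Since $\lambda\ge3/2$,

$$-p(1)=(\lambda-1)P_n(1)Q_m(1)+\lambda P_m(1)Q_n(1)\ge\tfrac12\,\nu_m\sqrt{h_n/h_m}.$$

**Step 4: The size of $g$.** Put $v(\theta)=c_\lambda^{-1/2}\sin^{1-\lambda}\theta\;\tilde Q_n(\cos\theta)$. The function $Q_n$ continues analytically from above across $(-1,1)$. Taking boundary values in Lemma E.1 (b) shows that $\tilde Q_n/w$ solves the Gegenbauer equation. Hence $v$ solves (8) with $k=n$. Differentiation gives

$$u_k'=c_\lambda^{1/2}\sin^{\lambda-1}\theta\;P_k^*(\cos\theta),\qquad v'=c_\lambda^{-1/2}\sin^{-\lambda}\theta\;\tilde Q_n^*(\cos\theta).$$

So $g(\cos\theta)=-2u_m'v$, and (15) says that $u_n'v-u_nv'=2\nu_n$.

The functions $u_n$ and $v$ have opposite parities about $\pi/2$. Evaluating their Wronskian there gives $F_n(u_n)F_n(v)=4\nu_n^2$, so $F_n(v)\asymp\nu_n$. Since $|g|$ is even, Lemma A.3 gives

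$$\|g\|_\infty\le C\sqrt{\nu_m\nu_n\,\sigma_m/\sigma_n}.$$

Combining this with Step 3 and (7),

$$\frac{|p(1)|}{\|g\|_\infty}\ge c\sqrt{\frac{h_n\sigma_n/\nu_n}{h_m\sigma_m/\nu_m}}\asymp\sqrt{H_a/H_b}.$$

Dividing $g$ and $p$ by $\|g\|_\infty$ finishes the proof. $\square$

## B.5 PROOF OF PROPOSITION A.5

If $p\in\mathcal P_{a-b}$, then $K_bp\in\mathcal P_a$, and so $\int Kp\,d\mu=p(1)$.

Products of positive definite kernels are positive definite. Hence $K_bP_k=\sum_ie_iP_i$ with all $e_i\ge0$. The $k$-th multiplier of $K$ is

$$\frac{\int KP_k\,d\mu}{P_k(1)}=\frac{\sum_{i\le a}e_iP_i(1)}{\sum_ie_iP_i(1)}\in[0,1].$$

Let $\phi_k=K_k(1)^{-1/2}\sum_{j\le k}\sqrt{h_j}\,u_j$, which is a unit vector in $L_2(0,\pi)$. Then

$$\|K\|_{L_1(\mu)}=\sqrt{K_a(1)/K_b(1)}\int_0^\pi|\phi_a\phi_b|.$$

By (7), it suffices to bound the last integral by $C\sqrt{\sigma_b/\sigma_a}$.

The $u_j$ are eigenfunctions of $-\partial_\theta^2+X$ with eigenvalues $\sigma_j^2$. Therefore $\int X\phi_b^2\le\int(\phi_b'^2+X\phi_b^2)\le\sigma_b^2$. The Cauchy–Schwarz inequality with weight $1+X/\sigma_b^2$ gives

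$$\Big(\int_0^\pi|\phi_a\phi_b|\Big)^2\le2\int_0^\pi\frac{\phi_a^2}{1+X/\sigma_b^2}.\tag{16}$$

The set $\{X>\sigma_a^2/2\}$ contributes at most $2\sigma_b^2/\sigma_a^2\le 2\sigma_b/\sigma_a$ to the integral on the right.

For the rest, sum the identities of Lemma E.1 (a) to get

$$K_a=\frac{\sqrt{h_a}}{2\nu_a}\big[(a+2\lambda)P_a+(1+t)P_a'\big].$$

In terms of $\theta$, this is

$$\phi_a=\frac1{2\nu_a}\sqrt{\frac{h_a}{K_a(1)}}\left[(a+2\lambda)u_a+\frac{1+\cos\theta}{\sin\theta}\big(\lambda\cot\theta\;u_a-u_a'\big)\right].$$

On $\{X\le\sigma_a^2/2\}$, Lemmas A.1 (i) and A.2 give $u_a^2\le C\nu_a/\sigma_a$ and $u_a'^2\le C\nu_a\sigma_a$. There we also have $\lambda|\cot\theta|\le C\sigma_a\le C\nu_a$. With (6), this yields $\phi_a^2\le C\lambda/(\sigma_a\sin^2\theta)$. After the substitution $s=\sqrt{\lambda(\lambda-1)}\cot\theta$, the contribution of this set to (16) is at most

$$\frac C{\sigma_a}\int_{\mathbb R}\frac{ds}{1+s^2/\sigma_b^2}\le C\,\frac{\sigma_b}{\sigma_a}.\qquad\square$$

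## B.6 PROOF OF COROLLARY 3.2

(I) Here $b=\lfloor(N-1)/2\rfloor$. By (6), $h_{k+1}/h_k\asymp d/N$ for $b\le k\le a$. Multiply these ratios and apply (5).

(II) By (3), each of $h_a/h_b$ and $h_{a+1}/h_{b+1}$ is a product of $d-2$ factors of the form $1+N/(b+x)$ with $1\le x\le d$. When $D=2N-1$, we have $N/2\le b+x\le N/2+d$. Each factor then lies between $3/(1+2d/N)$ and $3$.

(III) When $D\ge2N$, we have $b+1\ge D/4$. Each factor is then at most $e^{4N/D}$, which gives the upper bound. For the lower bound, let $k\in\{b,b+1\}$. The Chu–Vandermonde identity gives

$$\frac{h_{k+N}}{h_k}\ge\prod_{j=1}^{d-3}\frac{k+N+j}{k+j}=\sum_{i\ge0}\frac{\binom Ni\binom{d-3}i}{\binom{k+i}i}\ge\frac{N(d-3)}{k+1}\ge c\,\frac{dN}D.\qquad\square$$

## B.7 PROOF OF REMARK 3.4

Fix $n\ge N$. Mollify $\Phi|_{\Pi_n}$ to obtain a smooth $L$-Lipschitz map at bounded distance from it. Choose a basis of $\Pi_N$, and average the derivative of the smooth map over the coordinate cube $[-R,R]^{\dim\Pi_N}\subset\Pi_N$. The average is a linear map $\Pi_n\to\Pi_D$ of norm at most $L$. Integration along each axis shows that it fixes each basis vector up to $\mathcal O(1/R)$.

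Take a limit point as $R\to\infty$, and then a diagonal limit as $n\to\infty$. Since polynomials are dense, the limit extends to an operator of norm at most $L$ that is admissible for $\Lambda_d(N,D)$. $\square$

# C PROOF OF THEOREM 3.3

Define $\theta_0\in(0,\pi/2)$ by $\sin\theta_0=d/(D+d)$. Then

$$\sin\theta_0\le\frac A{1+A},\qquad d\le(D+d)\theta_0\le\frac\pi2d,\qquad N\theta_0\le\frac\pi2A.$$

On $\mathcal P_N$ consider the two norms

$$\|p\|_*=\max\Big\{\int Kp\,d\mu:\ K\in\mathcal P_D,\ \|K\|_{L_1(\mu)}\le1\Big\},\qquad\|p\|_0=\max_{|t|\le\cos\theta_0}|p(t)|.$$

By (4) and the Hahn–Banach theorem, $\Lambda_d(N,D)=\max_{p\ne0}|p(1)|/\|p\|_*$. By Lemma E.2 (b),

$$\max_{p\ne0}\frac{|p(1)|}{\|p\|_0}=\max_{p\ne0}\frac{\|p\|_\infty}{\|p\|_0}=T_N(\sec\theta_0)=\cosh\Big(\frac N2\log\Big(1+\frac{2d}D\Big)\Big)\le\cosh A.$$

It therefore suffices to show, for each small fixed $\varepsilon>0$ and uniformly in $p$, that

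$$\big|\,\|p\|_*-\|p\|_0\,\big|\le\big(4\varepsilon N\theta_0+o(1)\big)\|p\|_\infty.\tag{17}$$

In this appendix, constants may depend on $A$ and $\varepsilon$, and $d$ is large. The ratios $\sin((1\pm\varepsilon)\theta_0)/\sin\theta_0$ are bounded away from $1$. By Lemma E.2 (a), the function $p(\cos\theta)$ is $N\|p\|_\infty$-Lipschitz.

**Step 1: Kernels have negligible mass near the poles.** Let $K\in\mathcal P_D$ with $\|K\|_{L_1(\mu)}\le1$, and put $\Psi=c_\lambda K(\cos\theta)\sin^{2\lambda}\theta$. This is a trigonometric polynomial of degree at most $D+d-2$, with $|\Psi|$ even and $\int_0^\pi|\Psi|\le1$. Bounding its Fourier coefficients gives $\|\Psi\|_\infty\le D+d$. Hence $\int_0^\pi\Psi^2\le D+d$.

Let $\hat u_k$ and $\hat q_k$ be defined as in Appendix A.1 with $2\lambda$ in place of $\lambda$. Then $\Psi$ lies in the span of $\hat u_0,\dots,\hat u_D$. For $k\le D$ and $\theta\le(1-\varepsilon)\theta_0$,

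$$-\hat q_k\ge\frac{(d-2)(d-3)}{\sin^2((1-\varepsilon)\theta_0)}-(D+d)^2\ge c\,(D+d)^2.$$

On this interval $\hat u_k$ and $\hat u_k'$ are positive. Comparison with a hyperbolic cosine shows that $\hat u_k$ grows by a factor of at least $\frac12e^{cd}$ over a distance $\varepsilon\theta_0$. Lemma A.2 therefore gives $\hat u_k\le C\sqrt d\,e^{-cd}$ on $(0,(1-2\varepsilon)\theta_0]$.

Expanding $\Psi$ in the $\hat u_k$ and applying Cauchy–Schwarz,

$$\int_0^{(1-2\varepsilon)\theta_0}|\Psi|\le C\theta_0(D+d)\sqrt d\,e^{-cd}=o(1).$$

The same holds near $\pi$. Thus $\|p\|_*\le\|p\|_0+(2\varepsilon N\theta_0+o(1))\|p\|_\infty$.

**Step 2: Kernels can concentrate at every other latitude.** Let $m=\lfloor D/2\rfloor$, and for $j=0,1,2$ let

$$I_j=\big[(1+j\varepsilon)\theta_0,\ \pi-(1+j\varepsilon)\theta_0\big].$$

Since $2\nu_m\ge D+d-3$, we have $q_m\ge c\nu_m^2$ on $I_1$. Lemmas A.1 (i) and A.2 then give $u_m^2\le C$ on $I_1$. By Sturm comparison, every subinterval of $I_1$ of length $C/\nu_m=\mathcal O(\theta_0/d)$ contains a zero of $u_m$.

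Choose $\psi_0\in I_0$ with $|p(\cos\psi_0)|=\|p\|_0$. There is a zero $\psi\in I_2$ of $u_m$ with $|\psi-\psi_0|\le3\varepsilon\theta_0$. Put $x=\cos\psi$ and $l(t)=P_m(t)/(t-x)$.

For every polynomial $\varphi$, integration by parts gives $\int[(1-t^2)\varphi'-(2\lambda+1)t\varphi]\,d\mu=0$. Take $\varphi=P_ml$, so that $\varphi'=l^2+2P_ml'$. Orthonormality turns the identity into

$$\Big[(1-x^2)\int l^2d\mu-1\Big]-2(m-1)-(2\lambda+1)=0.$$

Hence $K=(1-x^2)\,l^2/(2\nu_m)\in\mathcal P_D$ is a probability density with respect to $\mu$. In the variable $\theta$, its density is

$$\frac{\sin^2\psi\;u_m(\theta)^2}{2\nu_m(\cos\theta-\cos\psi)^2}\le\frac{\pi^2u_m(\theta)^2}{2\nu_m(\theta-\psi)^2},$$

where we used $\sin\frac{\theta+\psi}2\ge\frac12\sin\psi$.

We bound the mass of the set $\{|\theta-\psi|\ge\varepsilon\theta_0\}$. Its part inside $I_1$ has mass at most $C/(\nu_m\theta_0)=\mathcal O(1/d)$. The complement of $I_1$ has length at most $4\theta_0$, so by Lemma A.2 it has mass at most $Cd^{5/6}/(\nu_m\theta_0)=\mathcal O(d^{-1/6})$. Testing against $\pm K$ gives

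$$\|p\|_*\ge\|p\|_0-\big(4\varepsilon N\theta_0+o(1)\big)\|p\|_\infty .$$

This proves (17). $\square$

# D PROOF OF THEOREM 4.1

Put $s=r/2$. The operators $S_t=e^{-t(I-\Delta)}$ have norm $e^{-t}$ on $L_\infty$. Hence

$$R:=(I-\Delta)^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}S_t\,dt$$

is a contraction on $L_\infty$.

Take $g$ and $p$ from Proposition A.4, with the indices $a,b$ that correspond to $D=2N-1$. Regard them as zonal functions on the sphere, and set $f_0=Rg$. Then $\|f_0\|_{W^r_\infty}=1$ and $|p(1)|\ge c\Lambda_d(N,2N-1)$. The spectral gap gives

$$f_0-L_N^\eta f_0=R(g-p)\qquad\text{for every filter }\eta.\tag{18}$$

**Step 1: Splitting $R$.** Assume $N\le d$, and put

$$\beta=\log(4ed/N),\qquad t_1=\frac\beta{2d},\qquad x=t_1\ell_N.$$

Since $Nd\le\ell_N\le N(d+N)$ and $\beta N/d\le C$, we have $N\le x\le N\beta$ and $e^x\le C^N(d/N)^{N/2}$.

Write $R=R_0+R_1$, splitting the integral at $t_1$. Using $\Gamma(s+1)\ge N^se^{-N}$, we get

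$$\ell_N^s\|R_0\|_{\infty\to\infty}\le\frac{x^s}{\Gamma(s+1)}\le e^N\beta^s.\tag{19}$$

For $k>N$, we have $h_k\le\binom{k+d}k\le(2ed/N)^k$ and $\ell_k\ge kd$. Hence $\sum_{k>N}h_ke^{-2t_1\ell_k}\le1$.

Now let $\varphi\perp\Pi_N$ with $\|\varphi\|_2\le1$. The bound $\|\mathbf{Proj}_k\varphi\|_\infty\le\sqrt{h_k}\,\|\mathbf{Proj}_k\varphi\|_2$ and Cauchy–Schwarz give $\|S_t\varphi\|_\infty\le e^{-(t-t_1)\ell_N}$ for $t\ge t_1$. Therefore

$$\ell_N^s\|R_1\varphi\|_\infty\le\frac1{\Gamma(s)}\int_x^\infty y^{s-1}e^{x-y}\,dy\le\begin{cases}e^x&\text{for all }s>0,\\ x^s/\Gamma(s+1)&\text{if }s\le x/2.\end{cases}\tag{20}$$

The second case uses $y^{s-1}\le x^{s-1}e^{(y-x)/2}$ for $y\ge x$.

**Step 2: Upper bound in (I).** Choose $\eta$ so that $L=L_N^\eta$ has the kernel of Proposition A.5. Let $f=R\zeta$ with $\|\zeta\|_\infty\le1$, and put $\varphi=\zeta-L\zeta$. Then $\varphi\perp\Pi_N$. Also $\|\varphi\|_2\le1$, because the multipliers lie in $[0,1]$. By Proposition A.5 and Corollary 3.2 (I), $\|\varphi\|_\infty\le C^N(d/N)^{N/2}$.

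Since $f-Lf=R\varphi$, the estimates (19) and (20) give

$$\|f-Lf\|_\infty\le C^N\beta^s(d/N)^{N/2}(Nd)^{-s}.$$

Multiplying by $N^r$ gives the claim.

**Step 3: Lower bound in (I).** Let $r\le N$, so that $s\le x/2$. The multiplier of $R_0$ on $\mathcal H_k^d$ decreases in $k$. At $k=N$ it is at least $\frac12\ell_N^{-s}$, by Markov's inequality for the Gamma distribution of mean $s$. Applying Lemma E.2 (c) to $R_0p$ at the pole gives

$$|p(1)|\le2\cdot5^N\,\ell_N^s\,\|R_0p\|_\infty .$$

The function $p$ is the orthogonal projection of $g$ onto $\Pi_N$, so (20) applies to $\varphi=g-p$. Write $R(g-p)=-R_0p+R_0g+R_1(g-p)$. Then (19), (20) and Corollary 3.2 (I) give

$$\ell_N^s\|R(g-p)\|_\infty\ge c^N(d/N)^{N/2}-2(e\beta)^N.$$

If $d/N\ge C_0$ with $C_0$ large, the second term is at most half of the first. The claim now follows from (18) and $\ell_N^s\le2^N(Nd)^s$.

**Step 4: Part (II).** Let $N=d^2$ and $j=\lceil s\rceil$. At any point, $\Delta$ is a sum of second derivatives along $d-1$ great circles. Lemma E.2 (a) therefore gives $\|(I-\Delta)Y\|_\infty\le dN^2\|Y\|_\infty$ for $Y\in\Pi_N$.

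We have $p=(I-\Delta)^{s-j}(I-\Delta)^jRp$, and $(I-\Delta)^{s-j}$ is a contraction. Hence $|p(1)|\le d^{5j}\|Rp\|_\infty$. By (18) and Corollary 3.2 (II),

$$\|f_0-L_N^\eta f_0\|_\infty\ge c\,3^{d/2}d^{-5j}-1.$$

Conversely, $J_d(N,r)\le N^r\big(1+\Lambda_d(N,2N-1)\big)\le Cd^{2r}3^{d/2}$. $\square$

# E USEFUL LEMMAS

**Lemma E.1** *[Szegő (1975), Sections 4.7 and 4.61] Let $\mathcal G_k$ be the Gegenbauer polynomial of degree $k$ and parameter $\lambda$, with $\mathcal G_{-1}=0$.*

(a) *We have $\sqrt{h_k}P_k=(\nu_k/\lambda)\,\mathcal G_k$, and*
$$\mathcal G_{k+1}'-\mathcal G_{k-1}'=2\nu_k\mathcal G_k,\qquad\mathcal G_{k+1}'=t\,\mathcal G_k'+(k+2\lambda)\mathcal G_k.$$

(b) *Both $P_k(z)$ and, off $[-1,1]$, the function $(z^2-1)^{1/2-\lambda}\int P_k(s)(z-s)^{-1}d\mu(s)$ solve the Gegenbauer equation*
$$(1-z^2)Y''-(2\lambda+1)zY'+k(k+2\lambda)Y=0.$$
*If $Y$ solves this equation on $(-1,1)$, then $\sin^\lambda\theta\;Y(\cos\theta)$ solves (8).*

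(c) *The formulas for the norm of $\mathcal G_k$ and for its value and derivative at $0$ give, after use of the duplication formula,*
$$u_{2j}\big(\tfrac\pi2\big)^2=\frac{\nu_{2j}}\pi\,\frac{\Gamma(j+\frac12)\,\Gamma(j+\lambda)}{\Gamma(j+1)\,\Gamma(j+\lambda+\frac12)},\qquad u_{2j+1}'\big(\tfrac\pi2\big)^2=\frac{4\nu_{2j+1}}\pi\,\frac{\Gamma(j+\frac32)\,\Gamma(j+\lambda+1)}{\Gamma(j+1)\,\Gamma(j+\lambda+\frac12)}.$$

**Lemma E.2** *[For (a) and (b), see DeVore & Lorentz (1993)]*

(a) *(Bernstein) A trigonometric polynomial $Y$ of degree at most $N$ satisfies $\|Y'\|_\infty\le N\|Y\|_\infty$.*

(b) *(Chebyshev) Let $T_N$ be the Chebyshev polynomial. If $p\in\mathcal P_N$ and $|p|\le1$ on $[-\rho,\rho]$, then $|p(t)|\le T_N(|t|/\rho)$ for $|t|\ge\rho$. Equality holds for $p(t)=T_N(t/\rho)$.*

(c) *If $Y\in\Pi_N$, then $\sum_k|\mathbf{Proj}_kY(\mathbf x)|\le5^N\|Y\|_\infty$ for every $\mathbf x\in\mathcal S^{d-1}$.*

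*Proof of (c).* The polynomial $z\mapsto\sum_kz^k\,\mathbf{Proj}_kY(\mathbf x)$ is the harmonic extension of $Y$ along a diameter, so it is bounded by $\|Y\|_\infty$ on $[-1,1]$. The Bernstein–Walsh inequality bounds it by $(1+\sqrt2)^N\|Y\|_\infty$ on the complex unit circle. Cauchy's estimate gives the same bound for each of its $N+1\le2^N$ coefficients. $\square$
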